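\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ques}[thm]{Question}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Rearrangement and rigidity in Brunn-Minkowski type inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which locally finite, full-dimensional measures on $\R^d$ admit a rearrangement that satisfies Melbourne's set theoretic rearrangement inequality for all convex combinations. Nothing is assumed about the shape of the rearranged sets. For a log-concave measure we show that they are, up to null sets, dilates or translates of one convex set. For an even measure in dimension $d\ge2$ there are at most three possibilities: the measure is uniform on a convex set, its density is proportional to $(1-|x|^2)_+^p$ after a linear change of variable, or the rearranged sets are half-spaces. Consequently, for $d\ge2$, an even log-concave measure whose support is not an ellipsoid admits such a rearrangement exactly when it is a multiple of Lebesgue measure, of the uniform measure on a convex body, or of a Gaussian measure. For the densities $(1-|x|^2)_+^p$ we prove the inequality when one of the two sets is already rearranged. The case of two arbitrary sets is left open.
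\end{abstract}

\section{Introduction}

The Brunn-Minkowski inequality and its Gaussian counterpart, due to Ehrhard \cite{Ehr} and Borell \cite{Bor03}, can be written as a single statement.

\begin{thm}[Brunn-Minkowski, Ehrhard, Borell]\label{thm:classical}
Let $\mu$ be Lebesgue measure on $\R^d$ and $A^*$ the centered ball with $\mu(A^*)=\mu(A)$, or let $\mu$ be the standard Gaussian measure and $A^*$ the half-space $\{x_1<r\}$ with $\mu(A^*)=\mu(A)$. Then for Borel $A,B$ and $t\in(0,1)$,
\begin{equation}\label{eq:main}
\mu((1-t)A+tB)\ge\mu((1-t)A^*+tB^*).
\end{equation}
\end{thm}

Melbourne \cite{Mel} isolated the properties of $*$ that are needed to carry \eqref{eq:main} over to functions. In what follows a \emph{measure} is a locally finite Borel measure on $\R^d$ that is not concentrated on an affine hyperplane.

\begin{defn}\label{def:adm}
A \emph{rearrangement} for $\mu$ assigns to each Borel set $A$ an open set $A^*\subseteq\R^d$ of the same measure, commutes with increasing countable unions, and satisfies $A^*\subseteq B^*$ whenever $\mu(A)\le\mu(B)$. We call it \emph{admissible} if, for every $t\in(0,1)$, it satisfies the set theoretic rearrangement inequality of \cite{Mel} for the map $(x,y)\mapsto(1-t)x+ty$. That is, the sets $(1-t)A^*+tB^*$ are totally ordered by inclusion, and \eqref{eq:main} holds.
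\end{defn}

By the main theorem of \cite{Mel}, an admissible rearrangement satisfies
\[
\int\psi(f_0\square f_1)\,d\mu\ge\int\psi(f_0^*\square f_1^*)\,d\mu,\qquad
f_0\square f_1(z)=\sup_{(1-t)x+ty=z}f_0(x)^{1-t}f_1(y)^t,
\]
for non-negative non-decreasing $\psi$, where $\{f^*>\lambda\}=\{f>\lambda\}^*$. The same holds for a large class of means in place of the geometric one. Two examples are treated there: Lebesgue measure with the dilates of a convex set, and Gaussian measure with half-spaces. We ask how much further the theorem can reach. Which families of sets can occur, and for which measures?

We will see that when $0<\mu(A)<\mu(\R^d)$, the set $A^*$ agrees up to a $\mu$-null set with a unique open convex subset of the support of $\mu$. We call these convex sets the \emph{model sets}. Our first result determines their possible shapes for log-concave measures.

\begin{thm}\label{thm:shape}
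Let $\mu$ be a log-concave measure with an admissible rearrangement. Then for some $s_+\le\infty$ the model sets form one of the following families.
\begin{enumerate}
\item[(i)] $K(s)=P+s(K-P)$, $0<s<s_+$, where $K$ is bounded, open and convex, and $P\in\overline K$.
\item[(ii)] $K(s)=K+se$, $-\infty<s<s_+$, where $K$ is open and convex, and $K-e\subsetneq K$.
\end{enumerate}
On the union of the model sets (with $P$ removed in case (i)) the density of $\mu$ factors as $c(\tau(x))\,w(x)$. Here $\tau(x)=\inf\{s:x\in K(s)\}$, and $w$ is constant along rays from $P$ in case (i) and along lines parallel to $e$ in case (ii). Conversely, every such pair $(K,P)$ or $(K,e)$ occurs for some log-concave measure.
\end{thm}

Our main result concerns even measures, and does not assume log-concavity or any regularity.

\begin{thm}\label{thm:even}
Let $d\ge2$, and let $\mu$ be an even measure with an admissible rearrangement. After multiplication by a constant and a linear change of variable, one of the following holds.
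\begin{enumerate}
\item[(a)] $\mu$ is Lebesgue measure on $\R^d$, or its restriction to a symmetric convex body.
\item[(b)] $\mu$ has density $(1-|x|^2)_+^p$ for some $p>0$, and the model sets are the balls internally tangent to the unit sphere at a fixed point.
\item[(c)] $\mu$ is a probability measure with support $\R^d$, its one-dimensional marginals are dilates of one another, and the model sets are parallel half-spaces. If in addition $\mu$ is log-concave, it is Gaussian.
\end{enumerate}
\end{thm}

The measures in (a) do have admissible rearrangements, onto the centered dilates of a ball or of the supporting body, by the Brunn-Minkowski inequality. Together with Theorem \ref{thm:classical} this gives two characterizations.

\begin{cor}
Let $\mu$ be an even measure on $\R^d$, $d\ge2$.
\begin{enumerate}
\item $\mu$ has an admissible rearrangement onto origin symmetric sets if and only if it is a multiple of a measure in (a).
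\item If $\mu$ is log-concave and its support is not an ellipsoid, then $\mu$ has an admissible rearrangement if and only if it is a multiple of a measure in (a) or of a Gaussian measure.
\end{enumerate}
\end{cor}

Thus, among even log-concave measures, the beta measures in (b) are the only candidates beyond the uniform and the Gaussian ones. They tend to a uniform measure as $p\to0$ and, after scaling, to a Gaussian measure as $p\to\infty$. We prove \eqref{eq:main} for them when $B=B^*$ (Theorem \ref{thm:beta}). We have not been able to decide whether it holds for two arbitrary sets.

The proofs rest on letting one of the two sets in \eqref{eq:main} collapse to a point, possibly at infinity. What remains is a linear optimization problem, whose solution forces the density to factor. An even density with bounded support then factors about two opposite poles, and this makes it a power of a quadratic polynomial on each half-plane through the axis. Collapsing to an arbitrary boundary point bounds the Gauss curvature of the support from below. Once integrated, this bound is the reverse of the Blaschke-Santal\'o inequality.

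The closest earlier results known to us prescribe the extremal sets in advance. Bobkov and Houdr\'e \cite{BH} characterized Gaussian measures among product measures by the isoperimetric property of half-spaces. Ivanisvili \cite{Iva} showed that the Gaussian is the only even probability measure on the line, with smooth positive density and finite moments, that satisfies the functional Ehrhard inequality with its own distribution function. Byczkowski, Ma\l ecki and \.Zak \cite{BMZ} give sufficient conditions, and necessary ones, for half-spaces to be extremal among convex sets under a rotation invariant measure. Their examples include the Student measures, so one should not expect only Gaussians in (c). They also show that bounded support is impossible in their setting, so case (b) cannot be seen with half-spaces. Dilates are known to be extremal for homogeneous measures on cones with suitably concave densities, see \cite{MR}, and these are instances of Theorem \ref{thm:shape}(i). The lifting from sets to functions in \cite{Mel} is developed further in \cite{DMR,MMRR}.

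In Section \ref{sec:prelim} we construct the model sets, and in Section \ref{sec:shape} we prove Theorem \ref{thm:shape}. Theorem \ref{thm:even} is proved in Section \ref{sec:bounded} for bounded supports and in Section \ref{sec:unbounded} for unbounded ones. Section \ref{sec:beta} contains the partial converse for the beta measures and the question that remains.

\section{Preliminaries}\label{sec:prelim}

We write $|A|$ for Lebesgue measure, $\omega_d$ for the volume of the unit ball, $h_K$ for the support function of a convex set $K$, and $K^\circ$ for its polar. Sums of Borel sets are analytic, and hence measurable. Until the end of Section \ref{sec:unbounded}, $\mu$ is a measure with an admissible rearrangement, $m=\mu(\R^d)\le\infty$, and $\Omega$ is the interior of the support of $\mu$.

\subsection{Classical results}

\begin{thm}[Borell \cite{Bor75}]
Suppose that a measure satisfies $\mu((1-t)A+tB)\ge\min\{\mu(A),\mu(B)\}$ for all Borel $A,B$ and $t\in(0,1)$. Then $\Omega$ is convex, and $\mu$ has a density $\rho$ that vanishes off $\Omega$ and for which $\rho^{-1/d}$ is finite, positive and convex on $\Omega$.
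\end{thm}

This applies to our $\mu$, because $(1-t)A^*+tB^*$ contains the smaller of $A^*$ and $B^*$. In particular $\rho$ is quasi-concave, and it is positive and continuous on $\Omega$. Two open convex subsets of $\Omega$ that agree up to a null set are therefore equal. Every number in $(0,m)$ is the measure of a centered ball.

We also use Aleksandrov's theorem, that a convex function has a second order Taylor expansion almost everywhere, and two facts about an origin symmetric convex body $L$, for which see \cite{Sch,Hug}. Let $\kappa(Q)$ be the generalized Gauss curvature at $Q\in\partial L$, and let $h(Q)$ be the distance from the origin to the tangent hyperplane at $Q$. Both exist almost everywhere, and
\begin{equation}\label{eq:curv}
\int_{\partial L}h=d\,|L|,\qquad\int_{\partial L}\kappa\,h^{-d}\le d\,|L^\circ|.
\end{equation}
The Blaschke-Santal\'o inequality states that $|L||L^\circ|\le\omega_d^2$, with equality only for ellipsoids.

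\subsection{Model sets}

\begin{lem}
For $v\in(0,m)$ there is an open convex set $K_v\subseteq\Omega$ that agrees with $A^*$ up to a null set whenever $\mu(A)=v$. These sets increase with $v$, and every convex combination $(1-t)K_a+tK_b$ is one of them.
\end{lem}

\begin{proof}
Write $O_v$ for $A^*$ when $\mu(A)=v$, and put $O_v'=O_v\cap\Omega$. Taking $A=B$ to be a ball in \eqref{eq:main} gives $\mu((1-t)O_v+tO_v)\le v$. Hence $O_v'$ has full measure, and so is dense, in the open set $(1-t)O_v'+tO_v'\subseteq\Omega$. It follows that the closure of $O_v'$ is convex. Let $K_v$ be its interior.

If $z=(1-t)x+ty$ with $x\in K_a$ and $y\in K_b$, then $O_a'$ and $(z-tO_b')/(1-t)$ are both open and dense near $x$, so they meet. Thus
\[
C:=(1-t)K_a+tK_b\subseteq O:=(1-t)O_a+tO_b.
\]
With $a=b=v$ this shows that $K_v$, $O_v$ and $(1-t)O_v+tO_v$ agree up to null sets. In general \eqref{eq:main} gives $\mu(C)\ge\mu(O)$, so $C$ and $O$ have the same measure $v$, which lies between $a$ and $b$. By the total ordering, one of $O$ and $(1-t)O_v+tO_v$ contains the other. Therefore $C$ and $K_v$ agree up to a null set, and are equal.
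\end{proof}

\begin{prop}\label{prop:G}
There is an increasing homeomorphism $G$ from $(0,m)$ onto an open interval $I$ such that, with $F=G^{-1}$, $K(s)=K_{F(s)}$ and $g(A)=G(\mu(A))$,
\begin{align}
(1-t)K(s)+tK(s')&=K((1-t)s+ts'),\label{eq:linear}\\
\mu((1-t)A+tB)&\ge F\big((1-t)g(A)+tg(B)\big)\label{eq:conc}
\end{align}
for $s,s'\in I$ and Borel $A,B$ with measures in $(0,m)$. The convex cone $\Gamma=\{h_{K(s)}<\infty\}$ does not depend on $s$. If $\Omega$ is bounded, so is $I$.
\end{prop}

\begin{proof}
For $a<b$ and $t\in[0,1]$ define $v(t)$ by $K_{v(t)}=(1-t)K_a+tK_b$. This function is non-decreasing, and it is left continuous because the sets are open. Let $A,B$ be centered balls of measures $v(t_0)$ and $b$. Then
\[
v(t_0+r(1-t_0))=\mu((1-r)K_{v(t_0)}+rK_b)\le\mu((1-r)A+rB),
\]
and the right side tends to $v(t_0)$ as $r\downarrow0$. So $v(t)$ is continuous. Every $K_v$ with $a<v<b$ is thus a proper convex combination of $K_a$ and $K_b$, and its support function is finite exactly where $h_{K_b}$ is. This proves the claim about $\Gamma$.

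Fix $a_0<b_0$ and $\theta\in\Gamma$ with $h_{K_{a_0}}(\theta)<h_{K_{b_0}}(\theta)$, and put $G(v)=h_{K_v}(\theta)$. For all $a<b$,
\[
G(v(t))=(1-t)G(a)+tG(b).
\]
When $[a,b]\supseteq[a_0,b_0]$ the right side is strictly increasing in $t$. Then $t\mapsto v(t)$ is a homeomorphism, and $G$ is continuous and strictly increasing on $[a,b]$. The same identity now gives \eqref{eq:linear}, and \eqref{eq:conc} follows from \eqref{eq:main}.
\end{proof}

We may compose $G$ with any increasing affine map. Call a family of Borel sets $B_r$, with measures in $(0,m)$, \emph{concave} if $(1-t)B_r+tB_{r'}\subseteq B_{(1-t)r+tr'}$. By \eqref{eq:conc}, $g(B_r)$ is then a concave function of $r$.

Put $K_+=\bigcup_sK(s)$. This set has measure $m$, and it equals $\Omega$ if $m<\infty$. On $K_+$ let $\tau(x)=\inf\{s:x\in K(s)\}$. This function is convex by \eqref{eq:linear}, and comparing measures shows that $K(s)=\{\tau<s\}$. Likewise, for an open convex set $L$,
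\begin{equation}\label{eq:squeeze}
\text{if $L\subseteq K(s')$ for all $s'>s$ in $I$, and $\mu(L)\ge F(s)$, then $L=K(s)$.}
\end{equation}

\section{The shape of a rearrangement}\label{sec:shape}

The factorization of the density comes from the exchange argument behind the Neyman-Pearson lemma.

\begin{lem}\label{lem:NP}
Assume that $\tau$ is finite. Let $T$ be an invertible affine map with $T\Omega\subseteq\Omega$, such that $\mu(TB)\ge\mu(TK(s))$ whenever $s\in I$ and $\mu(B)=F(s)$. If $x,y\in K_+$ and $\tau(x)<\tau(y)$, then $\rho(Tx)/\rho(x)\le\rho(Ty)/\rho(y)$.
\end{lem}

\begin{proof}
Being finite and convex, $\tau$ is continuous. Take $s$ strictly between $\tau(x)$ and $\tau(y)$. Form $B$ from $K(s)$ by removing a small ball about $x$ and adding a ball of the same measure about $y$. Since $\mu(TB)=|\det T|\int_B(\rho\circ T)/\rho\,d\mu$, the claim follows as the balls shrink.
\end{proof}

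\subsection{Dilates}

\begin{prop}\label{prop:dil}
Suppose that $\inf I=0$. Then the model sets are bounded, and for $Q\in\overline\Omega$, $\lambda\in(0,1)$ and Borel $B$ with $0<\mu(B)<m$,
\begin{equation}\label{eq:point}
\mu(Q+\lambda(B-Q))\ge F(\lambda g(B)).
\end{equation}
There is a point $P\in\bigcap_s\overline{K(s)}$ with $K(\lambda s)=P+\lambda(K(s)-P)$ for all $s$ and $\lambda$. On $K_+\setminus\{P\}$ we have $\rho=c(\tau)w$, where $c$ and $w$ are positive and continuous, $w$ is constant along rays from $P$, and $r\mapsto\log c(e^r)$ is concave.
\end{prop}

\begin{proof}
If $K(s)$ were unbounded, it would contain $B+rz$ for all $r\ge0$, for some ball $B$ and some $z\ne0$. The function $g(B+rz)$ is concave and bounded below on $[0,\infty)$, so it is non-decreasing. This would give $K(s)$ infinite measure.

Let $B$ be compact and let $A$ be a small closed ball about $Q$. Since $g(A)>0$, \eqref{eq:conc} gives $\mu((1-\lambda)A+\lambda B)\ge F(\lambda g(B))$. Shrinking $A$ proves \eqref{eq:point} for compact sets, and inner regularity extends it to Borel sets.

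By compactness there is a point $P\in\bigcap_s\overline{K(s)}$. Put $Tx=P+\lambda(x-P)$. By \eqref{eq:linear} the open set $TK(s)$ lies in $K(\lambda s+(1-\lambda)s')$ for every $s'\in I$. So \eqref{eq:point} and \eqref{eq:squeeze} give $TK(s)=K(\lambda s)$. Consequently $K_+\setminus\{P\}$ is a union of open segments or rays $\{P+sz:s\in I\}$, on which $\tau(P+sz)=s$.

Lemma \ref{lem:NP} applies to $T$. Moving $x$ slightly towards $P$ shows that its conclusion persists when $0<\tau(x)=\tau(y)$. Hence $\rho(P+\lambda sz)/\rho(P+sz)$ is independent of $z$ and non-decreasing in $s$. Fix one of the vectors $z_0$, and put $c(s)=\rho(P+sz_0)$. The first property says that $\rho(P+sz)/c(s)$ does not depend on $s$. The second says that $\log c(e^r)$ has non-increasing increments.
\end{proof}

\subsection{Translates}

\begin{prop}\label{prop:trans}
Suppose that $\mu$ is log-concave and $\inf I=-\infty$. Then there is a vector $e$ with $K(s-u)=K(s)-ue$ for $s\in I$ and $u>0$. On $K_+$ we have $\rho=c(\tau)w$, where $w$ is constant along lines parallel to $e$.
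\end{prop}

\begin{proof}
We may assume that $0\in I$. We first find a piece $A_s$ of $K(s)$, of diameter at most $2$, with $g(A_s)=s+o(|s|)$ as $s\to-\infty$. Put $L=\log(F(0)/F(s))$, which tends to infinity. The restriction of $\rho$ to $K(0)$ is log-concave and integrable, so it decays exponentially. Hence for large $L$ at least half of the measure of $K(s)$ lies within distance $C_1L$ of the origin. Some unit ball therefore meets $K(s)$ in a set $A_s$ with $\mu(A_s)\ge F(s)(C_2L)^{-d}$, where $C_1,C_2$ do not depend on $s$. By \eqref{eq:linear} and the log-concavity of $\mu$, the function $\log F$ is concave, so its slope to the left of $s$ is at least $L/|s|$. Thus
\[
0\le s-g(A_s)\le|s|\,\frac{d\log(C_2L)}{L}=o(|s|).
\]

Choose $x_s\in A_s$ and put $R_s=|x_s|+|s|$. Along a sequence $s\to-\infty$ we have $x_s/R_s\to z$ and $|s|/R_s\to k$, with $|z|+k=1$. Fix $u>0$ and take $t=u/R_s$. For compact $B$, the sets $(1-t)B+tA_s$ eventually lie in any neighborhood of $B+uz$. So \eqref{eq:conc} yields
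\begin{equation}\label{eq:shift}
\mu(B+uz)\ge F(g(B)-uk),
\end{equation}
and again this extends to Borel sets. For $s_0\in I$ we also have $(1-t)K(s_0)+tx_s\subseteq K((1-t)s_0+ts)$. In the limit, the open set $K(s_0)+uz$ lies in $K(s')$ for every $s'>s_0-uk$. By \eqref{eq:squeeze} and \eqref{eq:shift},
\[
K(s_0)+uz=K(s_0-uk).
\]
If $k=0$, then $z\ne0$, and \eqref{eq:shift} applied to a ball in $K(0)$ gives $K(0)$ infinite measure. So $k>0$, and we take $e=-z/k$.

The vector $-e$ is a recession direction of $K(0)$, and hence of $\Omega$. The vector $e$ is not a recession direction of $K(0)$, since $K(-1)\ne K(0)$. Therefore $\tau$ is finite, and $\tau(x-ue)=\tau(x)-u$. By \eqref{eq:shift}, Lemma \ref{lem:NP} applies to $Tx=x-ue$. As in the previous proof, $\rho(x-ue)/\rho(x)$ depends only on $u$ and $\tau(x)$, and this is the factorization.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:shape}]
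The direct statement follows from Proposition \ref{prop:dil} if $I$ is bounded below, and from Proposition \ref{prop:trans} if it is not.

For the converse take $s_+=\infty$, and let $A^*$ be the member of the family with the same measure as $A$. Null sets are sent to $\varnothing$, and sets of infinite measure to the union of the family. In case (i) use Lebesgue measure, as in \cite{Mel}. In case (ii) choose coordinates $x=(x_1,x')$ with $e=(1,0)$, and use the density $\exp(x_1-|x'|^2)$. Since $K$ lies in a half-space $\{x_1<a+\ip{b}{x'}\}$, it has finite measure, and $\mu(K+se)=\exp(s)\mu(K)$. Then \eqref{eq:main} is the log-concavity of $\mu$.
\end{proof}

When $I=\R$ the shape can be found without log-concavity.

\begin{prop}\label{prop:line}
If $I=\R$, then $K(s)=K(0)+se$ for a vector $e$ such that $\ip{\cdot}{e}$ is non-negative and not identically zero on $\Gamma$. If also $m<\infty$, then for each $\theta\in\Gamma$ with $\ip{\theta}{e}=1$, the quantity $g(\{\ip{\cdot}{\theta}<r\})-r$ does not depend on $r\in\R$.
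\end{prop}

\begin{proof}
By \eqref{eq:linear}, $h_{K(s)}=h_{K(0)}+s\phi$ on $\Gamma$, where $\phi$ is non-negative, positively homogeneous and not identically zero. This function is subadditive for every real $s$, so $\phi$ is additive on $\Gamma$. Hence $\phi$ extends to a linear functional $\ip{\cdot}{e}$, which proves the first claim.

Since $\Omega\supseteq K(0)+\R e$, the half-spaces $\{\ip{\cdot}{\theta}<r\}$ have measures in $(0,m)$. They form a concave family, and they contain $K(r-h_{K(0)}(\theta))$. The quantity in question is thus concave and bounded below on $\R$, and so it is constant.
\end{proof}

\section{Even measures with bounded support}\label{sec:bounded}

In this section $d\ge2$, $\mu$ is even, and $\Omega$ is bounded. We normalize so that $I=(0,1)$ and $\rho(0)=1$. By Proposition \ref{prop:dil}, $K(s)=P+s(\Omega-P)$.

Suppose first that $P\in\Omega$. Continuity at $P$ gives $w\equiv1$ and $c(0+)=\rho(P)$. The concave function $\log c(e^r)$ has a finite limit at $-\infty$, so it is non-increasing, and $\rho\le\rho(P)$. On the other hand, for $B=K(1/2)$, \eqref{eq:point} reads $\mu(Q+\lambda(B-Q))\ge\mu(P+\lambda(B-P))$. Letting $\lambda\to0$ gives $\rho(Q)\ge\rho(P)$ for all $Q\in\Omega$. So $\rho$ is constant on $\Omega$, and we are in case (a).

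From now on $P\in\partial\Omega$. We choose linear coordinates $x=(\xi,y)\in\R\times\R^{d-1}$ in which $P=(1,0)$ and $\Omega\subseteq\{|\xi|<1\}$.

\subsection{Two factorizations}

The density factors about $P$ and, being even, about $-P$. The resulting functional equation is akin to the one by which Darroch and Ratcliff \cite{DR} characterized the Dirichlet distribution. Here the domain is also unknown.

\begin{prop}\label{prop:conic}
Either $\rho$ is constant on $\Omega$, or there is $p\in(0,\infty)$ such that $c(s)$ is proportional to $s^p(1-s)^p$ and $\rho=q^p$ on $\Omega$, where
\begin{equation}\label{eq:q}
q(\xi,y)=1-\xi^2-a_1(y)-a_2(y)\xi-a_3(y).
\end{equation}
The functions $a_1,a_2,a_3$ are positively homogeneous of degrees $1,1,2$. On $\partial\Omega$ we have $q=0$ and $0\le a_1\le2$, with $a_1<2$ almost everywhere.
\end{prop}

\begin{proof}
Take $z_0=-2P$ in the proof of Proposition \ref{prop:dil}. Then $c(s)=\rho((1-2s)P)=c(1-s)$ and $w(0)=1$. Since $\rho$ is even and quasi-concave, $c$ is non-decreasing on $(0,1/2]$. So the slope of the concave function $\log c(e^r)$ has a limit $p\in[0,\infty]$ as $r\to-\infty$. It follows that
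\begin{equation}\label{eq:regvar}
c(s')/c(s)\to k^p\qquad\text{if $s,s'\to0$ and $s'/s\to k\in(0,\infty)$}.
\end{equation}
When $p=\infty$ we assert this only for $k<1$, with limit $0$.

Fix a unit vector $\zeta\in\R^{d-1}$. On the half-plane $\{(\xi,\eta\zeta):\eta>0\}$ we use the projective coordinates
\[
u=\frac{1-\xi}{\eta},\qquad v=\frac{1+\xi}{\eta},\qquad\text{so that}\quad\eta=\frac2{u+v}.
\]
The section of $\Omega$ becomes an open convex set $\Sigma\subseteq(0,\infty)^2$, on which $u+v$ is bounded away from $0$. Moving towards $P$ fixes $u$ and increases $v$ to infinity. Moving towards $-P$ does the reverse. Therefore
\[
\Sigma=\{u>u_0,\ v>f_1(u)\}=\{v>v_0,\ u>f_2(v)\},
\]
where $u_0,v_0\ge0$, and $f_1,f_2$ are convex and non-increasing, with limits $v_0,u_0$ at infinity. Writing $\sigma(x)=\tau(-x)$, we have
\[
\tau=\frac{u+f_1(u)}{u+v},\qquad\sigma=\frac{f_2(v)+v}{u+v},\qquad\rho=c(\tau)w_1(u)=c(\sigma)w_2(v).
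\]
Here $w_1(u)=w(x)$ and $w_2(v)=w(-x)$. Both tend to $w(0)=1$ at infinity, as one sees on the line $u=v$.

Fix $u$ and let $v\to\infty$. Then $\tau$ and $1-\sigma$ tend to $0$, and $(1-\sigma)/\tau$ tends to $(u-u_0)/(u+f_1(u))$. This limit is less than $1$ for $u$ near $u_0$. Since $w_1(u)=w_2(v)c(1-\sigma)/c(\tau)$ is positive, \eqref{eq:regvar} shows that $p<\infty$ and that
\[
w_1(u)=\Big(\frac{u-u_0}{u+f_1(u)}\Big)^p,\qquad\text{and likewise}\qquad w_2(v)=\Big(\frac{v-v_0}{f_2(v)+v}\Big)^p.
\]
If $p=0$, then $w\equiv1$, and $c$ is non-increasing and symmetric about $1/2$. In that case $\rho$ is constant.

Let $p>0$, and write $c(s)=(4s(1-s))^p\psi(s)$. The two factorizations become
\begin{equation}\label{eq:two}
\rho=\big[\eta^2(u-u_0)(v-f_1(u))\big]^p\psi(\tau)=\big[\eta^2(v-v_0)(u-f_2(v))\big]^p\psi(\sigma).
\end{equation}
Suppose that $f_1'(u)$ exists and is negative, so that $f_2$ is the inverse of $f_1$ near $f_1(u)$. As $v\downarrow f_1(u)$, both $\tau$ and $\sigma$ tend to $1$, and
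\[
\frac{1-\tau}{1-\sigma}=\frac{v-f_1(u)}{u-f_2(v)}\longrightarrow-f_1'(u).
\]
By \eqref{eq:regvar} and the symmetry of $c$, we get $\psi(\tau)/\psi(\sigma)\to1$. So \eqref{eq:two} gives
\[
(u-u_0)f_1'(u)+f_1(u)-v_0=0.
\]
This also holds where $f_1'(u)=0$, since there $f_1(u)=v_0$. As $f_1$ is locally Lipschitz, $(u-u_0)(f_1(u)-v_0)$ equals a constant $\delta\ge0$. Then $f_2(v)=u_0+\delta/(v-v_0)$, and both brackets in \eqref{eq:two} are equal to
\[
q:=\eta^2\big((u-u_0)(v-v_0)-\delta\big)=(1-\xi-u_0\eta)(1+\xi-v_0\eta)-\delta\eta^2.
\]
Hence $\psi(\tau)=\psi(\sigma)$ on $\Sigma$.

The numbers $u_0,v_0,\delta$ are not all zero, because $u+v$ is bounded away from $0$ on $\Sigma$. So $\tau+\sigma-1=(f_1(u)+f_2(v))/(u+v)$ is positive. Along the curve $\{\tau=s\}$, parametrized by $u$, the function $\sigma$ is thus continuous, exceeds $1-s$, and tends to $1-s$ as $u\to\infty$. It follows that the continuous function $\psi$ is constant on an interval immediately to the right of every point of $(0,1)$. Therefore $\psi\equiv\psi(1/2)=1$, and $\rho=q^p$.

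The exponent $p$ does not depend on $\zeta$. Letting $\zeta$ vary, we obtain \eqref{eq:q} with $a_1(\eta\zeta)=(u_0+v_0)\eta$, and $q$ vanishes on $\partial\Omega$. On $\partial\Sigma$ we have $a_1=2(u_0+v_0)/(u+v)\in[0,2]$, and the value $2$ is possible only at the point $(u_0,v_0)$. The cone over $\partial\Omega\cap\{a_1=2\}$ thus meets each half-plane in at most one ray, and it is Lebesgue null.
\end{proof}

\subsection{Osculating ellipsoids}

Assume now that $\rho$ is not constant, and put $n=d+p$. Polar coordinates about $P$ give
\begin{equation}\label{eq:F}
F(s)=Mn\int_0^sr^{n-1}(1-r)^p\,dr
\end{equation}
for a constant $M$, with $F(1-)=m$. We regard $q$ as defined on all of $\R^d$ by \eqref{eq:q}. For $Q=(\xi,y)\in\partial\Omega$ and $r\ge0$,
\begin{equation}\label{eq:ray}
q(rQ)=(1-r)\big(1+r-a(Q)r\big),\qquad a(Q):=a_1(y)\ge0.
\end{equation}

For small $y$, each $a_i(y)$ is a fixed linear combination of $1$, $q(0,y)$, $q(0,2y)$ and $q(1/2,y)$. The last three are powers of positive convex functions of $y$. By Aleksandrov's theorem and homogeneity, $q$ is continuous on $\R^d$ and has a second order expansion outside a Lebesgue null cone. So at almost every $Q\in\partial\Omega$ we have $a(Q)<2$ and
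\[
q(Q+z)=\tilde q(z)+o(|z|^2),\qquad\tilde q(z)=\ip{N}{z}-H(z),
\]
with $H$ a quadratic form. Fix such a point. By \eqref{eq:ray}, $-\ip{N}{Q}=2-a(Q)>0$, and $\Omega$ coincides with $\{q>0\}$ near $Q$.

\begin{lem}\label{lem:osc}
The set $\mathcal E=\{\tilde q>0\}$ is an ellipsoid, and $\int_{\mathcal E}\tilde q^{\,p}\,dz\le m$.
\end{lem}

\begin{proof}
For a compact set $Z\subseteq\{\ip{N}{\cdot}>0\}$ of positive volume put
\[
J_0(Z)=\int_Z\ip{N}{z}^p\,dz,\qquad J_1(Z)=\int_Z\ip{N}{z}^{p-1}H(z)\,dz.
\]
For small $\lambda>0$ we have $Q+\lambda Z\subseteq\Omega$ and $\mu(Q+\lambda Z)=\lambda^n(J_0-p\lambda J_1+o(\lambda))$. Inverting \eqref{eq:F} gives $G(M\varepsilon^n)=\varepsilon+\frac p{n+1}\varepsilon^2+o(\varepsilon^2)$. With $j=(J_0/M)^{1/n}$ we obtain
\[
\frac{g(Q+\lambda Z)}{\lambda}=j+\lambda pj\Big(\frac j{n+1}-\frac{J_1}{nJ_0}\Big)+o(\lambda).
\]
By \eqref{eq:point} the left side is non-increasing in $\lambda$. Therefore
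\begin{equation}\label{eq:J}
\Big(\frac{J_0(Z)}M\Big)^{1/n}\le\frac{n+1}n\,\frac{J_1(Z)}{J_0(Z)}.
\end{equation}

In particular $J_1(Z)>0$ for every $Z$, so $H\ge0$. For $Z\subseteq\mathcal E$ we have $J_1\le J_0$, so exhausting $\mathcal E$ by compact sets shows that $J_0(\mathcal E)<\infty$. Suppose $H$ vanished at some $z_1\ne0$, where we may take $\ip{N}{z_1}\ge0$. Then $\mathcal E+rz_1\subseteq\mathcal E$ for all $r\ge0$, and $J_0(\mathcal E)$ would be infinite. So $H$ is positive definite, $\mathcal E$ is an ellipsoid, and \eqref{eq:J} holds for $Z=\mathcal E$.

For $r\in(0,1]$ we have $\{H<r\ip{N}{\cdot}\}=r\mathcal E$. Under the measure $\ip{N}{z}^pdz$ on $\mathcal E$, the ratio $H(z)/\ip{N}{z}$ therefore has distribution function $r^nJ_0(\mathcal E)$. This gives $J_1(\mathcal E)=\frac n{n+1}J_0(\mathcal E)$, and \eqref{eq:J} becomes $J_0(\mathcal E)\le M$. It also gives
\[
\int_{\mathcal E}\tilde q^{\,p}\,dz=J_0(\mathcal E)\,n\int_0^1r^{n-1}(1-r)^p\,dr\le m.\qedhere
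\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:even} for bounded $\Omega$]
Put $b=d\int_0^1(1-r^2)^pr^{d-1}dr$ and $V=m/b$. By \eqref{eq:ray}, $q(rQ)\le1-r^2$ for all $Q\in\partial\Omega$ and $r\in[0,1]$. Hence $V\le|\Omega|$, with equality only if $a\equiv0$.

At a point $Q$ as above, let $z_*$ be the center of $\mathcal E$ and put $R=\tilde q(z_*)=\max\tilde q$. Since $q$ is a quadratic polynomial on the ray from the origin through $Q$, we have $R\ge\tilde q(-Q)=q(0)=1$. Since $\int_{\mathcal E}\tilde q^{\,p}=R^pb\,|\mathcal E|$, Lemma \ref{lem:osc} gives $|\mathcal E|\le V$.

The surfaces $\partial\Omega$ and $Q+\partial\mathcal E$ agree to second order at $Q$. The distance from the center of $Q+\mathcal E$ to their common tangent hyperplane is
\[
\tilde h=\frac{\ip{N}{z_*}}{|N|}=\frac{2R}{|N|}\ge\frac{2-a(Q)}{|N|}=h(Q).
\]
The Gauss curvature of the ellipsoid at that point is $\omega_d^2\tilde h^{d+1}/|\mathcal E|^2$. Thus $\kappa\ge\omega_d^2h^{d+1}/V^2$ almost everywhere on $\partial\Omega$, and \eqref{eq:curv} yields
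\[
|\Omega|\,|\Omega^\circ|\ge\omega_d^2\,\frac{|\Omega|^2}{V^2}\ge\omega_d^2.
\]
By the Blaschke-Santal\'o inequality, $\Omega$ is an ellipsoid and $V=|\Omega|$. So $a\equiv0$ and $q(rQ)=1-r^2$. Since $K(s)=P+s(\Omega-P)$ with $P\in\partial\Omega$, we are in case (b).
\end{proof}

\section{Even measures with unbounded support}\label{sec:unbounded}

Now let $d\ge2$, let $\mu$ be even, and let $\Omega$ be unbounded. The recession cone of $\Omega$ is a subspace $E\ne\{0\}$, and $\Omega$ is the sum of $E$ and a bounded set. Normalize so that $\rho(0)=1$. Then $\rho\le1$, and quasi-concavity gives $\rho((1-t)x+ty)\ge\rho(x)\rho(y)$. Hence
\begin{equation}\label{eq:crude}
\mu((1-t)x+tA)\ge t^d\rho(x)\mu(A).
\end{equation}

\subsection{The Lebesgue case}

\begin{prop}
Either $\mu$ is Lebesgue measure, or $I=\R$ and $m<\infty$.
\end{prop}

\begin{proof}
Suppose that $I$ is bounded below. For a ball $B\subseteq\Omega$ and $z\in E$, the function $g(B+rz)$ is concave and bounded below on $\R$, so it is constant. Thus $\rho$ is invariant under translations by $E$, and $m=\infty$. By Proposition \ref{prop:dil} the model sets are dilates of a bounded set. Their measures tend to infinity, so $\Omega$ contains arbitrarily large balls. Hence $E=\R^d$ and $\rho\equiv1$.

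Suppose next that $I=(-\infty,0)$. For $t\in(1/2,1)$ choose $x\in K(-1/(1-t))$. By \eqref{eq:linear}, $(1-t)x+tK_+\subseteq K(-1)$. If $m=\infty$, this contradicts \eqref{eq:crude}. If $m<\infty$, then $K_+=\Omega$, and $(1-t)x+t\Omega\supseteq(2t-1)\Omega$ because $-x\in\Omega$. Letting $t\to1$ gives $K(-1)=\Omega$, which is false.

There remains the case $I=\R$, where $K(s)=K(0)+se$ by Proposition \ref{prop:line}. We assume that $m=\infty$ and derive a contradiction.

First suppose that $\rho$ is invariant under translations along some line $\R z$. Take a linear map $S$ with $Sx-x\in\R z$ for all $x$ and $\det S=2$, so that $\mu(SA)=2\mu(A)$. The families $SK(s)$ and $S^{-1}K(s)$ are concave. Hence the increasing function $\chi(s)=G(2F(s))$ and its inverse are both concave, and $\chi$ is affine. Since $\chi(s)>s$ on all of $\R$, it is a translation, and $F$ grows exponentially. But for $x\in K(0)$ and $s>1$ we have $(1-\frac1s)x+\frac1sK(s)\subseteq K(1)$. So \eqref{eq:crude} gives $F(s)\le s^dF(1)/\rho(x)$, a contradiction.

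If there is no such line, the even convex function $\rho^{-1/d}$ has bounded sublevel sets, so $\rho(x)\le C(1+|x|)^{-d}$. The set $K(s+1)\setminus K(s)$ meets each line parallel to $e$ either not at all, or in a segment of length $|e|$ that moves to infinity with $s$. Since $(1+|x'|)^{-d}$ is integrable over $e^\perp$, dominated convergence gives
\[
F(s+1)-F(s)\to0\qquad(s\to\infty).
\]
Now let $B$ be a centered ball of measure $2v$, and put $B_r=B\cap\{x_1<r\}$. Then $\frac12(B_r+B_{-r})\subseteq B_0$ and $\mu(B_r)+\mu(B_{-r})=2v$. So \eqref{eq:conc} gives $G(v+u)+G(v-u)\le2G(v)$ whenever $0\le u<v$. Thus $G$ is concave, and $F$ is convex and strictly increasing. This contradicts the last display.
\end{proof}

\subsection{Half-spaces and the Gaussian case}

\begin{proof}[Proof of Theorem \ref{thm:even} for unbounded $\Omega$]
We may assume that $I=\R$, and we renormalize so that $m=1$ and $G(1/2)=0$. Let $X$ have law $\mu$, let $e$ be as in Proposition \ref{prop:line}, and put $\Gamma_1=\{\theta\in\Gamma:\ip{\theta}{e}=1\}$. This set is convex and non-empty. By that proposition and evenness, $\ip{X}{\theta}$ has distribution function $F$ for every $\theta\in\Gamma_1$. In particular $G(1-v)=-G(v)$.

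For any $\theta\ne0$, the function $r\mapsto g(\{\ip{\cdot}{\theta}<r\})$ is therefore odd, as well as concave, on the interval where it is defined. So it is linear. It takes all real values, so that interval is $\R$. Thus every one-dimensional marginal is a dilate of $F$. None is bounded, and so $\Omega=\R^d$.

Suppose that $\theta_1\ne\theta_2$ belong to $\Gamma_1$. Put $Y_i=\ip{X}{\theta_i}$ and $k=\max_ih_{K(0)}(\theta_i)$. On the event $X\in K(s-k)$ both $Y_i$ are less than $s$, so
\[
\mathbb P(Y_1<s\le Y_2)\le F(s)-F(s-k).
\]
Integrating in $s$ gives $\mathbb E(Y_2-Y_1)_+\le k$. So one marginal is integrable, and hence all are. The variables $Y_1$, $Y_2$ and $(Y_1+Y_2)/2$ have the same law. Taking expectations of the strictly convex function $\sqrt{1+r^2}$ forces $Y_1=Y_2$ almost surely, which is impossible. So $\Gamma_1$ is a single point $\theta_0$. For any $\theta\in\Gamma$, a positive multiple of $\theta+\theta_0$ lies in $\Gamma_1$. It follows that $\Gamma$ is the ray through $\theta_0$, and the model sets are half-spaces.

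Finally let $\mu$ be log-concave. After a linear change of variable its covariance is the identity. The marginals in all unit directions are then equal, so $\mu$ is rotation invariant (an argument found in \cite{Eat}). Write $\rho(x)=\phi(|x|^2)$, and rotate so that the model sets are $\{x_1<r\}$. By Proposition \ref{prop:trans}, $\rho$ is the product of a function of $x_1$ and a function invariant along some vector $e'$ with $e_1'=1$. Then $X_1$ is independent of $X-X_1e'$, and computing their covariance gives $e'=(1,0,\dots,0)$. Since $d\ge2$, it follows that $\phi(a+b)\phi(0)=\phi(a)\phi(b)$ for $a,b\ge0$. So $\mu$ is Gaussian, as in Maxwell's characterization.
\end{proof}

\section{Beta measures and rearrangement}\label{sec:beta}

Let $D$ be the open unit ball, $P\in\partial D$, $p>0$ and $n=d+p$. Let $\beta_p$ be the probability measure with density $\rho$ proportional to $(1-|x|^2)_+^p$. For $Q\in\partial D$,
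\begin{equation}\label{eq:chord}
1-|P+s(Q-P)|^2=s(1-s)|Q-P|^2.
\end{equation}
Hence the tangent ball $K(s)=P+s(D-P)$ has measure $F(s)$, where $F$ is now the distribution function on $[0,1]$ with density proportional to $s^{n-1}(1-s)^p$. Put $g(A)=F^{-1}(\beta_p(A))$ and $A^*=K(g(A))$, with $A^*=\varnothing$ for null sets.

\begin{thm}\label{thm:beta}
For Borel $A,B$ and $t\in(0,1)$,
\[
\beta_p((1-t)A+tB^*)\ge\beta_p((1-t)A^*+tB^*).
\]
\end{thm}

The proof is by localization, in the manner of the dilation inequality of Nazarov, Sodin and Volberg \cite{NSV}. The lemma of Lov\'asz and Simonovits \cite{LS} states the following. If two lower semi-continuous integrable functions on $\R^d$ have positive integrals, then they also have positive integrals over some segment, possibly degenerate, against a weight $\ell^{d-1}$ with $\ell$ affine and non-negative.

Define $\Lambda$ on $[0,1]$ by $\Lambda(F(s))=(1-s)F'(s)$. It vanishes at both ends, and $\Lambda'(F(s))=(n-1)(1-s)/s-(p+1)$. So $\Lambda$ is concave, and $\Lambda(v)\le(p+1)(1-v)$.

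\begin{lem}\label{lem:needle}
Let $\nu$ be a probability measure on an open interval $J\subseteq(0,1)$ with density $\varphi(x)=k(x)^{n-1}(1-x)^p$, where $k$ is positive and concave. Then $(1-y)\varphi(y)\ge\Lambda(\nu(0,y))$ for $y\in J$.
\end{lem}

\begin{proof}
The function $\Psi(u,v)=(u+v)\Lambda(u/(u+v))$ is concave and non-negative on $(0,\infty)^2$, so it is non-decreasing in each variable. We must show that $(1-y)\varphi(y)\ge\Psi(\nu(0,y),\nu(y,1))$. Let $\bar k$ be a supporting line of $k$ at $y$.

If $\bar k$ is non-increasing, then $\nu(y,1)\le(1-y)\varphi(y)/(p+1)$, and we use $\Psi(u,v)\le(p+1)v$. Otherwise $\bar k$ vanishes at some $x_0\le\inf J$. The density $\bar k^{n-1}(1-x)^p$ on $(x_0,1)$ dominates $\varphi$ and agrees with it at $y$. It is a multiple of an affine image of $F'$, so its masses $u,v$ to the left and right of $y$ satisfy $\Psi(u,v)=(1-y)\varphi(y)$. The claim follows from the monotonicity of $\Psi$.
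\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:beta}]
We may assume that $A\subseteq D$ and that $A$ and $B$ have positive measure. We first show that
\begin{equation}\label{eq:funk}
g((1-t)A+tD)\ge(1-t)g(A)+t.
\end{equation}
Suppose this fails. By inner regularity it fails for a compact $A\subseteq D$. For $t_1<t$ we have $(1-t_1)A+t_1\overline D\subseteq(1-t)A+tD$. So there are $t_1,a\in(0,1)$ and an open set $O$ with $A\subseteq O\subseteq D$ such that the compact set $C=(1-t_1)\overline O+t_1\overline D$ satisfies
\[
\beta_p(O)>F(a),\qquad\beta_p(C)<v_1:=F((1-t_1)a+t_1).
\]

Apply the localization lemma to $(\mathbf 1_O-F(a))\rho$ and $(v_1-\mathbf 1_C)\rho$. The segment is not a point, since $O\subseteq C$. Parametrize the chord of $D$ on its line by $(0,1)$. We obtain a probability measure $\nu$ on an open interval $J\subseteq(0,1)$, with density $\varphi$ proportional to $x^p(1-x)^p\ell^{d-1}$, such that $\nu(O)>F(a)$ and $\nu(C)<v_1$. A weighted geometric mean of positive affine functions is concave, so Lemma \ref{lem:needle} applies to $\nu$ and to its reflection about $1/2$.

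Choose a finite union of open intervals $A_0\subseteq O\cap J$ with $\nu(A_0)>F(a)$. For $0\le r\le t_1$ put $A_r=(1-r)A_0+r(0,1)\subseteq C$ and $v(r)=\nu(A_r)$. The function $v$ is Lipschitz. For all but finitely many $r$, $(1-r)v'(r)$ is the sum of $(1-y)\varphi(y)+x\varphi(x)$ over the components $(x,y)$ of $A_r$. Consider a component of measure $u$, with mass $u'$ to its left. By Lemma \ref{lem:needle}, and since $\Lambda(1)=0$ covers endpoints outside $J$, it contributes at least
\[
\Lambda(u'+u)+\Lambda(1-u')\ge\Lambda(u)+\Lambda(1)=\Lambda(u),
\]
where we used concavity. As $\Lambda$ is subadditive, $(1-r)v'\ge\Lambda(v)$. This says that $(1-F^{-1}(v(r)))/(1-r)$ is non-increasing. Hence $v(t_1)\ge v_1$, which contradicts $\nu(C)<v_1$. So \eqref{eq:funk} holds.

Now let $b=g(B)$, $\lambda=1-t+tb$, $t'=tb/\lambda$ and $Tx=P+\lambda(x-P)$. Then
\[
(1-t)A+tB^*=T((1-t')A+t'D).
\]
By \eqref{eq:chord}, at $x=P+s(Q-P)$ we have $\rho(Tx)/\rho(x)=(\lambda(1-\lambda s)/(1-s))^p$, which is non-decreasing in $s$. So among sets $Z\subseteq D$ of given measure the tangent ball minimizes $\beta_p(TZ)$, that is, $g(TZ)\ge\lambda g(Z)$. With \eqref{eq:funk} this gives
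\[
g((1-t)A+tB^*)\ge(1-t)g(A)+tb=g((1-t)A^*+tB^*).\qedhere
\]
\end{proof}

The proof uses that one of the two sets is a tangent ball, and we do not know how to remove this restriction.

\begin{ques}
For $d\ge2$ and $p>0$, is it true that $\beta_p((1-t)A+tB)\ge\beta_p((1-t)A^*+tB^*)$ for all Borel $A,B$ and $t\in(0,1)$?
\end{ques}

By Theorem \ref{thm:even}, the answer would complete the list of even log-concave measures with an admissible rearrangement in dimension $d\ge2$.

\end{document}
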